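# The Number of Convex Programs Needed for a Polynomial Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f+p$ over a convex body $K\subseteq\mathbb R^n$, where $f$ is convex and $p$ is a polynomial of degree $d\ge2$ in $k\ge2$ of the variables. We show that $2^{O(k)}d^{k-1}\epsilon^{-k/2}$ exactly solved convex programs suffice to reach additive error $\epsilon$ times the range of $p$ on $K$. The algorithm of Kannan and Rademacher uses $(O(kd^2/\sqrt\epsilon))^k$ of them. For $\epsilon\le1/1000$ our bound is optimal, up to the factor $2^{O(k)}$, among all algorithms, randomized or not, that access $f$ by solving convex programs.

Keywords: global optimization, polynomial optimization, oracle complexity, Macbeath regions

## 1 Introduction

We determine how many convex programs must be solved to minimize approximately a convex function $f$ plus a polynomial $p$ over a convex body $K\subseteq\mathbb R^n$. Suppose that $p$ has degree $d\ge2$ and involves $k\ge2$ variables, and write $\operatorname{range}_K(p)=\max_Kp-\min_Kp$. Given $0<\epsilon\le1$, our algorithm finds $x\in K$ with

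$$f(x)+p(x)\le\min_K(f+p)+\epsilon\operatorname{range}_K(p).\tag{1}$$

In exact real arithmetic, its expected running time is

$$2^{O(k)}\frac{d^{k-1}}{\epsilon^{k/2}}\,T(f,K)+\left(O\left(\frac d{\sqrt\epsilon}\right)\right)^kT(p)+2^{O(k)}d^{2k-1}\log^{O(1)}d.\tag{2}$$

Here $T(f,K)$ is the time to solve one convex subproblem involving $f$ and $K$ (defined in Section 3), and $T(p)$ is the time to evaluate $p$ and $\nabla p$ at a point. Only the first term depends on $f$, $K$ or $n$. All implied constants in this paper are absolute.

We also prove that, for $\epsilon\le1/1000$, an algorithm that accesses $f$ through convex programs of any kind needs at least $\frac13d^{k-1}(640\epsilon)^{-k/2}$ of them in the worst case. So the exponents of $d$ and $\epsilon$ in the first term of (2) are simultaneously best possible.

The closest earlier result is that of Kannan and Rademacher [11], who extended work of Vavasis [18] on quadratics. They obtain (1) by rounding the projection of $K$, linearizing $p$ on each of $(O(kd^2/\sqrt\epsilon))^k$ cubes, and solving one convex program per cube. To our knowledge this was the best bound known. We lower the number of programs by a factor $k^kd^{k+1}$, up to $2^{O(k)}$, and the coefficients of all three terms of (2) are at most $(O(d^2/\sqrt\epsilon))^k$. Our subproblems are somewhat more general than theirs; Section 5 gives the improvement that remains if one keeps to their kind. The recent schemes of Bernasconi et al. [2] treat a different regime, with fixed degree, many variables, and error measured by the range on an enclosing $\ell_1$ ball.

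## 2 Preliminaries

Let $B_k$ be the Euclidean unit ball of $\mathbb R^k$. *Symmetric* means symmetric about the origin. A symmetric convex body $M$ has norm $\|\cdot\|_M$ and polar $M^\circ$. We write $N(M,Z)$ for the least number of translates of $Z$ that cover $M$. Symmetric convex bodies $M,Z\subseteq\mathbb R^k$ satisfy

$$N(M,Z)\le\frac{\operatorname{vol}(M+Z/2)}{\operatorname{vol}(Z/2)},\qquad N(M^\circ,Z^\circ)\le2^{O(k)}N(Z,M),\qquad\operatorname{vol}(M)\operatorname{vol}(M^\circ)\ge\frac{2^{-O(k)}}{k!}.\tag{3}$$

These are the usual packing bound, the König–Milman inequality [12] and the Bourgain–Milman inequality [3].

A linear program with $O(k)$ variables and $m$ constraints, or the dual of one, can be solved in expected time $2^{O(k)}m$ [13]. This is our only use of randomness.

We need three further results. The first is an economical covering of a convex body.

**Theorem 1** (Lemma 4.6 in [1], with $c=2$)**.** *Let $k\ge2$ and $0<\alpha\le1$, and let $D\subseteq\mathbb R^k$ be a convex body with centroid at the origin. Then $D$ is covered by $2^{O(k)}\alpha^{-(k-1)/2}$ sets $c_i+V_i$, where each $V_i$ is a symmetric convex body and $c_i+2V_i\subseteq(1+\alpha)D$.*

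The second provides M-ellipsoids and nets.

**Theorem 2** (Theorem 1.1 in [7]; Section 2.1 of [6])**.** *Let $M,Z\subseteq\mathbb R^k$ be symmetric convex bodies given by weak membership oracles, together with an ellipsoid $E_0$ and a number $\rho\ge2$ such that both bodies lie between $E_0$ and $\rho E_0$. One can compute deterministically:*

*(a) a symmetric ellipsoid $E$ with $N(M,E)N(E,M)\le2^{O(k)}$, called an M-ellipsoid of $M$, using $2^{O(k)}\log^{O(1)}\rho$ operations and oracle calls;*

*(b) a set $S$ with $M\subseteq S+Z$ and $|S|\le2^{O(k)}N(M,Z)$, using $2^{O(k)}N(M,Z)\log^{O(1)}\rho$ operations and oracle calls.*

At the cost of (a) one also gets a symmetric polytope $P$ with $2^{O(k)}$ vertices and $P\subseteq M\subseteq2P$. We call $P$ a *model* of $M$. To find it, apply (b) with $Z=M/8$. Use the oracle to select $S'\subseteq S$ containing all points of $S$ with $M$-norm at most $9/8$ and none with $M$-norm above $5/4$. Then $M\subseteq S'+M/8$, so $\frac78M\subseteq\operatorname{conv}(\pm S')\subseteq\frac54M$, and $P=\frac45\operatorname{conv}(\pm S')$ works.

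An ellipsoid $E_0$ for $M$ with $\rho=2^{O(k)}$ can be found by $k$ linear optimizations over $M$. For $i=1,\dots,k$, choose $u_i\ne0$ orthogonal to $b_1,\dots,b_{i-1}$, and let $b_i$ maximize $u_i^Tb$ over $M$. If $\sum t_ib_i\in M$, then $|t_i|\le1+\sum_{j>i}|t_j|$. Hence $\operatorname{conv}(\pm b_i)\subseteq M\subseteq2^k\operatorname{conv}(\pm b_i)$.

The third result concerns inscribed ellipses. For a convex body $Q\subseteq\mathbb R^k$ and an interior point $w$, define the symmetric convex body

$$\beta_Q(w)=\{b:\text{ there is }a\text{ with }w+a(\cos\theta-1)+b\sin\theta\in Q\text{ for all }\theta\}.$$

**Theorem 3** (Theorems 1.1 and 4.1 in [5])**.** *The Monge–Ampère equilibrium measure of $Q$, whose total mass is $(2\pi)^k$, has density $k!\operatorname{vol}(\beta_Q(w)^\circ)$ on the interior of $Q$.*

We use only the following consequence of Theorem 3 and (3):

$$\int_{\operatorname{int}Q}\frac{dw}{\operatorname{vol}\beta_Q(w)}\le2^{O(k)}.\tag{4}$$

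## 3 Optimizing with Few Convex Programs

Let $K\subseteq\mathbb R^n$ be a convex body, let $f:\mathbb R^n\to\mathbb R$ be convex, and let $p$ have degree $d\ge2$ and involve $k\ge2$ variables. The problem is

$$\min f(x)+p(x)\quad\text{subject to }x\in K.\tag{P}$$

Write $\operatorname{proj}x\in\mathbb R^k$ for the coordinates of $x$ that $p$ involves. We also regard $p$ as a polynomial on $\mathbb R^k$. Put

$$R=\operatorname{range}_K(p),\qquad L=\operatorname{proj}K,\qquad\eta=\frac1{4d^2},\qquad\Omega=L+\eta(L-L).$$

A *subproblem* asks to minimize a convex quadratic (possibly linear) function of $(\operatorname{proj}x,t,u)$, subject to $x\in K$, $f(x)\le t$ and $2^{O(k)}$ linear constraints on $(\operatorname{proj}x,t,u)$. Here $u$ is a vector of $2^{O(k)}$ auxiliary variables. We assume that an optimal solution, or a report of infeasibility, is returned in time $T(f,K)$. The algorithm has no other access to $f$ or $K$.

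The algorithm works at two scales. Subproblems are spent only on the coarse scale, where they produce a piecewise linear approximation of the convex part of the objective. The polynomial is linearized on the fine scale, where only small linear programs are solved. The two scales are described by the following object.

**Definition 4.** *An atlas of a convex body $D\subseteq L$ consists of a symmetric polytope $W\subseteq D-D$ with $2^{O(k)}$ facets, a finite set $Y\subseteq D$, and symmetric polytopes $M_y,Z_y$ with $2^{O(k)}$ vertices for each $y\in Y$. All these polytopes have nonempty interior, and:*

*(A1) $|Y|\le2^{O(k)}d^{k-1}$, the sets $y+M_y$ cover $D$, and $y+2M_y\subseteq D+\eta W$.*

*(A2) $\sum_yN(M_y,Z_y)\le(O(d))^k$, and for all $w\in y+M_y$ and $v\in Z_y$,*
$$|\nabla p(w)^Tv|\le R,\qquad|v^T\nabla^2p(w)v|\le2R.$$

Lemmas 8 and 9 below construct the atlases that we need. Given an atlas, define two convex functions on $\mathbb R^k$:

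$$G(w)=\min_{x\in K}\big(f(x)+4d^2\|w-\operatorname{proj}x\|_W\big),\qquad G_y(w)=\min_{x\in K}\big(f(x)+2\|w-\operatorname{proj}x\|_{M_y}\big).$$

Let $\delta=\sqrt\epsilon/6$.

**Algorithm 1**

1. Compute an atlas of $L$. Cover each $y+M_y$ by translates of $Z_y/8$, and pick a point of $y+M_y$ in each translate that meets it. Let $R_0$ be the range of $p$ over all picked points.
2. Divide $f$ and $p$ by $2R_0$. Add a constant to $f$ so that $\min_Kf=0$.
3. Compute an atlas of $D=\operatorname{proj}\{x\in K:f(x)\le1\}$. The remaining steps use this atlas.
4. For each $y\in Y$, compute an M-ellipsoid $E_y$ of $M_y$ and a set $S_y$ with $E_y\subseteq S_y+Z_y$. Apply Lemma 6 to $G_y$. This covers $y+M_y$ by polytopes $H$, each with a point $w_H$ and an affine function $\ell_H$ such that $H\subseteq w_H+\delta E_y$ and $0\le G_y-\ell_H\le\delta^2/4$ on $H$.
5. For each $y$, each of its polytopes $H$ and each $s\in S_y$, form the cell
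$$C=(y+M_y)\cap H\cap\big(w_H+\delta(s+Z_y)\big).$$
If $C\neq\emptyset$, let $\phi_C$ be the first order Taylor polynomial of $p$ at a point of $C$, and minimize $\ell_H+\phi_C$ over $C$.
6. Let $\bar w$ be the minimizer with the least value found in Step 5. Output a point $\bar x\in K$ attaining $G(\bar w)$.

**Theorem 5.** *Let $k,d\ge2$ and $0<\epsilon\le1$. Algorithm 1 solves at most $2^{O(k)}d^{k-1}\epsilon^{-k/2}$ subproblems and outputs a point of $K$ satisfying (1). Its expected running time is bounded by (2).*

*Proof.* We begin with the scaling. By (A2), every value of $p$ on $L$ is within $R/4$ of its value at a point picked in Step 1. These points lie in $\Omega$, where $p$ has range at most $2R$ by Lemma 7(a). Thus $R/2\le R_0\le2R$, and after Step 2

$$1/4\le R\le1.$$

Let $x^*$ be optimal for (P). Comparing it with a minimizer of $f$ gives $f(x^*)\le R\le1$. So $w^*=\operatorname{proj}x^*$ lies in $D$.

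Next we show that

$$G\le G_y\quad\text{on }y+M_y.\tag{5}$$

We have $G\ge0$ everywhere, and $G\le1+4d^2\eta=2$ on $D+\eta W$. Let $w\in y+M_y$ and let $s$ be a subgradient of $G$ at $w$. By (A1), $w+M_y\subseteq D+\eta W$, so $s^Tv\le G(w+v)-G(w)\le2$ for all $v\in M_y$. Therefore every $x\in K$ satisfies

$$G(w)\le G(\operatorname{proj}x)+s^T(w-\operatorname{proj}x)\le f(x)+2\|w-\operatorname{proj}x\|_{M_y},$$

which is (5).

A cell $C$ is a convex subset of $y+M_y$, and any two of its points differ by a vector in $2\delta Z_y$. Taylor's theorem and (A2) give $|p-\phi_C|\le\frac12(2\delta)^2\cdot2R\le4\delta^2$ on $C$. Hence

$$|G_y+p-\ell_H-\phi_C|\le\tfrac92\delta^2=\epsilon/8\quad\text{on }C.\tag{6}$$

The cells cover $D$, and $G_y(w^*)\le f(x^*)$ for every $y$. Applying (6) to a cell containing $w^*$, we see that the least value found in Step 5 is at most $f(x^*)+p(x^*)+\epsilon/8$. Applying (6) and (5) to the cell of $\bar w$ then gives

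$$G(\bar w)+p(\bar w)\le f(x^*)+p(x^*)+\epsilon/4.$$

The points $\bar w$ and $\operatorname{proj}\bar x$ lie in $\Omega$, and $W\subseteq\Omega-\Omega$. By Lemma 7(b), $p(\bar x)\le p(\bar w)+4d^2\|\bar w-\operatorname{proj}\bar x\|_W$. So $f(\bar x)+p(\bar x)\le G(\bar w)+p(\bar w)$. Since $\epsilon/4\le\epsilon R$, this proves (1).

It remains to count. By Lemmas 8 and 9, the two atlases cost $2^{O(k)}d^{k-1}$ subproblems and $2^{O(k)}d^{2k-1}\log^{O(1)}d$ further time. By Theorem 2 and (A2), the same time bound covers the ellipsoids and nets of Steps 1 and 4. Steps 2 and 6 solve one subproblem each.

In Step 4, Lemma 6 asks for $(O(1/\delta))^k$ minimizations of functions $G_y(w)+\frac12\|w-z\|_{E_y}^2$ for each $y$. Each is one subproblem. Indeed, if $v_j$ are the vertices of $M_y$, it amounts to minimizing

$$t+2\sum_j\mu_j+\tfrac12\|w-z\|_{E_y}^2$$

subject to $x\in K$, $f(x)\le t$, $w-\operatorname{proj}x=\sum_j\mu_jv_j$ and $\mu\ge0$. The total is $|Y|(O(1/\delta))^k\le2^{O(k)}d^{k-1}\epsilon^{-k/2}$.

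Finally, $|S_y|\le2^{O(k)}N(E_y,M_y)N(M_y,Z_y)\le2^{O(k)}N(M_y,Z_y)$. By (A2) there are $(O(d/\delta))^k$ cells. Each needs one evaluation of $p$ and $\nabla p$, and two linear programs with $O(k)$ equations in $2^{O(k)}$ nonnegative variables. The $(O(d))^k$ translates of Step 1 are handled in the same way. This gives the middle term of (2). $\square$

We now prove the four lemmas. The first adapts the method of Dudley [9] and Bronshtein and Ivanov [4], who approximate a convex body by projecting a net onto it. We use Minty's parametrization [15] of the subdifferential, in the coordinates of an M-ellipsoid.

**Lemma 6.** *Let $M\subseteq\mathbb R^k$ be a symmetric polytope with $2^{O(k)}$ vertices and M-ellipsoid $E$. Let $g:\mathbb R^k\to\mathbb R$ be convex and $2$-Lipschitz for $\|\cdot\|_M$, let $y\in\mathbb R^k$, and let $0<\delta\le1$. One can cover $y+M$ by $(O(1/\delta))^k$ polytopes $H$ with at most $2^k$ vertices, and find for each a point $w_H$ and an affine function $\ell_H$, such that*

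$$H\subseteq w_H+\delta E,\qquad0\le g-\ell_H\le\delta^2/4\ \text{ on }H.$$

*This takes $(O(1/\delta))^k$ operations and minimizations of functions $g(w)+\frac12\|w-z\|_E^2$.*

*Proof.* Choose coordinates with $y=0$ and $E=B_k$. By (3), both $N(M,B_k)$ and $N(M^\circ,B_k)$ are $2^{O(k)}$. The covering bounds for $E$ also imply that $M$ and $M^\circ$ lie between $2^{-O(k)}B_k$ and $2^{O(k)}B_k$. Theorem 2(b), applied to $M$ and to $M^\circ$, therefore gives $2^{O(k)}$ balls of radius $3$ covering $M+2M^\circ$. List the cubes of the grid $(\delta/\sqrt k)\mathbb Z^k$ that meet these balls. Since $\operatorname{vol}(4B_k)=(O(1/\sqrt k))^k$, there are $(O(1/\delta))^k$ of them.

For each corner $z$ of a listed cube, let $w_z$ minimize $g(w)+\frac12\|w-z\|^2$. Then $s_z=z-w_z$ is a subgradient of $g$ at $w_z$, so $s_z\in2M^\circ$. Take two corners $z,z'$ of one cube. The vectors $w_z-w_{z'}$ and $s_z-s_{z'}$ have nonnegative inner product, and their sum $z-z'$ has length at most $\delta$. It follows that

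$$\|w_z-w_{z'}\|\le\delta,\qquad(s_z-s_{z'})^T(w_z-w_{z'})\le\delta^2/4.$$

For each listed cube, let $H$ be the convex hull of the points $w_z$ of its corners. Fix one corner $z'$, and put $w_H=w_{z'}$ and $\ell_H(w)=g(w_{z'})+s_{z'}^T(w-w_{z'})$. Then $H\subseteq w_H+\delta B_k$. The function $g-\ell_H$ is convex and nonnegative, and its value at $w_z$ is at most $(s_z-s_{z'})^T(w_z-w_{z'})$. So it is at most $\delta^2/4$ on $H$.

To see that these polytopes cover $M$, let $\lambda_z(u)$ be the weights of multilinear interpolation on the grid. They are continuous and nonnegative, they sum to $1$, and $\sum_z\lambda_z(u)z=u$. If $u$ lies in a cube, only corners of that cube have nonzero weight. Fix $w\in M$. The map $s\mapsto\sum_z\lambda_z(w+s)s_z$ sends $2M^\circ$ continuously into itself, so it has a fixed point $s$ by Brouwer's theorem. Then

$$w=(w+s)-s=\sum_z\lambda_z(w+s)(z-s_z)=\sum_z\lambda_z(w+s)w_z.$$

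Thus $w$ lies in the polytope of a listed cube containing $w+s$. $\square$

The next lemma follows from the univariate inequalities of Chebyshev, Markov and Bernstein [14]. Part (c) uses the inscribed ellipse method of Sarantopoulos [17]. We write $\tau_d$ for the Chebyshev polynomial, so that $\tau_d(\cosh t)=\cosh dt$.

**Lemma 7.** *(a) The range of $p$ on $\Omega$ is at most $2R$.*

*(b) If $w\in\Omega$ and $v\in\Omega-\Omega$, then $|\nabla p(w)^Tv|\le4d^2R$.*

*(c) If $Q\subseteq\Omega$ is a convex body, $w\in\operatorname{int}Q$ and $b\in\beta_Q(w)$, then $|\nabla p(w)^Tb|\le dR$ and $|b^T\nabla^2p(w)b|\le2d^2R$.*

*Proof.* Subtract a constant so that $|p|\le R/2$ on $L$.

(a) Let $w=x+\eta(a-b)$ with $x,a,b\in L$. Then $w=c+\eta(c-b)$, where $c=(x+\eta a)/(1+\eta)\in L$. Parametrize the line with $b$ at $-1$ and $c$ at $1$, so that $w$ is at $1+2\eta\le\cosh(1/d)$. Chebyshev's inequality gives $|p(w)|\le\frac R2\tau_d(1+2\eta)\le\frac R2\cosh1\le R$.

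(b) For $w'\in\Omega$, Markov's inequality on the segment $[w,w']$ gives

$$|\nabla p(w)^T(w'-w)|\le2d^2R.\tag{7}$$

Every $v\in\Omega-\Omega$ is a difference of two such vectors $w'-w$.

(c) Let $a$ witness that $b\in\beta_Q(w)$. Then $q(\theta)=p(w+a(\cos\theta-1)+b\sin\theta)$ is a trigonometric polynomial of degree at most $d$ with $|q|\le R$. Bernstein's inequality gives $|q'(0)|\le dR$ and $|q''(0)|\le d^2R$. Here

$$q'(0)=\nabla p(w)^Tb,\qquad q''(0)=b^T\nabla^2p(w)b-\nabla p(w)^Ta.$$

Taking $\theta=\pi$ shows that $w-2a\in\Omega$, so $|\nabla p(w)^Ta|\le d^2R$ by (7). $\square$

The coarse part of an atlas is built from Macbeath regions, as in [1]. Once $W$ is fixed, put $D^+=D+\eta W$, and for $y\in\operatorname{int}D^+$ let

$$\mathcal M(y)=\{v:y\pm v\in D^+\}.$$

If $y'=y+\lambda v$ with $v\in\mathcal M(y)$ and $0\le\lambda<1$, then

$$(1-\lambda)\mathcal M(y)\subseteq\mathcal M(y')\subseteq(1+\lambda)\mathcal M(y).\tag{8}$$

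The first inclusion follows from convexity of $\mathcal M(y)$. The second follows from the identity $y\pm\frac u{1+\lambda}=\frac{(y'\pm u)+\lambda(y-v)}{1+\lambda}$. We grow the covering from one region to its neighbors, so that each region is already rounded when it is reached. This avoids a factor $\log d$ in the number of subproblems.

**Lemma 8.** *Let $D$ be $L$ or the body in Step 3. With $2^{O(k)}d^{k-1}$ subproblems and $2^{O(k)}d^{2k-2}$ further expected time, one can compute $W$, $Y$ and the $M_y$ satisfying (A1). Moreover, $D-D\subseteq2W$, we have $2M_y\subseteq\mathcal M(y)\subseteq4M_y$, and the sets $y+M_y/20$ are pairwise disjoint.*

*Proof.* A linear optimization over $D-D$ takes two subproblems. This gives an initial ellipsoid and a membership oracle for $(D-D)^\circ$. Let $P$ be a model of $(D-D)^\circ$ and put $W=P^\circ/2$. Then $W\subseteq D-D\subseteq2W$.

Whenever a point $y$ joins $Y$, we define $2M_y$ to be a model of $\mathcal M(y)$. Start with any one point of $D$, and process each $y\in Y$ once, as follows. Cover $y+M_y$ by $2^{O(k)}$ translates of $M_y/18$. For each translate, use one subproblem to find a point $y'$ of $D\cap(y+M_y)$ in it, if there is one. Add $y'$ to $Y$ unless $y'\in y''+M_{y''}/4$ for some $y''$ already in $Y$.

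*Size.* If $y'$ joins $Y$ after $y$, then

$$y'-y\notin\mathcal M(y)/16.\tag{9}$$

For the analysis, put the origin at the centroid of $D$. Then $(1+\eta/2)D\subseteq D+\frac\eta2(D-D)\subseteq D^+$. Take the covering of Theorem 1 with $\alpha=\eta/2$, which has $2^{O(k)}d^{k-1}$ members. Every $y\in Y\cap(c_i+V_i)$ has $V_i\subseteq\mathcal M(y)$. By (9), the sets $y+V_i/32$ for these $y$ are disjoint. They lie in $c_i+\frac{33}{32}V_i$, so there are at most $33^k$ of them. Hence the procedure stops with $|Y|\le2^{O(k)}d^{k-1}$.

*Disjointness.* Suppose that $y+\mathcal M(y)/40$ and $y'+\mathcal M(y')/40$ share a point. Applying (8) twice at that point gives $\mathcal M(y')\subseteq\frac{41}{39}\mathcal M(y)$. Then $y'-y\in\frac2{39}\mathcal M(y)$, contradicting (9). The claim follows since $M_y/20\subseteq\mathcal M(y)/40$.

*Covering.* Let $U=\bigcup_y(y+M_y)$, and let $w\in D\cap(y+M_y)$. Processing $y$ produced a point $y'\in y+M_y$ with $w-y'\in M_y/9$. Some $y''\in Y$, possibly $y'$ itself, has $y'\in y''+M_{y''}/4$. By (8),

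$$M_y\subseteq\tfrac12\mathcal M(y)\subseteq\mathcal M(y')\subseteq\tfrac98\mathcal M(y'')\subseteq\tfrac92M_{y''}.$$

So $w\in y''+\frac34M_{y''}\subseteq\operatorname{int}U$. Thus $D\cap U$ is nonempty, closed and relatively open in $D$. As $D$ is connected, $D\subseteq U$.

*Cost.* A membership test for $\mathcal M(y)$ takes two subproblems. For the first point, $\eta W\subseteq\mathcal M(y)\subseteq2W$, so its model costs $2^{O(k)}\log^{O(1)}d\le2^{O(k)}d^{k-1}$ subproblems. A point $y'$ found while processing $y$ has $M_y\subseteq\mathcal M(y')\subseteq6M_y$ by (8). So its model can be computed with $\rho=2^{O(k)}$, using $2^{O(k)}$ subproblems. Comparing all candidates with all points of $Y$ takes expected time $2^{O(k)}|Y|^2$. $\square$

The fine part needs no subproblems. It is related to the theorem of Dai and Prymak [8] that every convex body has a norming set of $C(k)d^k$ points for polynomials of degree $d$. We need an algorithm, second derivative bounds and $C(k)=2^{O(k)}$, so we argue through (4).

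**Lemma 9.** *From the output of Lemma 8 one can compute polytopes $Z_y$ satisfying (A2) and $M_y/(6d)\subseteq Z_y\subseteq16M_y$, in expected time $2^{O(k)}d^{2k-1}\log^{O(1)}d$.*

*Proof.* Let $Q=\operatorname{conv}\bigcup_y(y+2M_y)$, so that $Q\subseteq D^+\subseteq\Omega$, and write $\beta_y=\beta_Q(y)$. Let $A_y$ be the polytope of pairs $(a,b)$ such that

$$y+a(\cos\theta-1)+b\sin\theta\in Q\quad\text{for all }\theta\in\frac\pi{5d}\mathbb Z.$$

Let $\beta'_y$ be its projection to the coordinate $b$, which is convex and symmetric. We claim that

$$2M_y\subseteq\beta_y\subseteq32dM_y,\qquad\beta_y\subseteq\beta_y'\subseteq3\beta_y.\tag{10}$$

The inclusion $2M_y\subseteq\beta_y$ follows by taking $a=0$, and $\beta_y\subseteq\beta_y'$ is immediate. For the other two, let $(a,b)\in A_y$. Taking $\theta=\pi$ gives $2a\in Q-Q\subseteq4W$. Since $\eta W\subseteq\mathcal M(y)\subseteq4M_y$, we get $a\in32d^2M_y$. Therefore

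$$y+\lambda a\in Q\quad\text{for }0\le\lambda\le1/(16d^2).\tag{11}$$

Let $\kappa=\cos\frac\pi{10d}$, so that $1-\kappa\le1/(16d^2)$. A regular $10d$-gon inscribed in the unit circle contains the circle of radius $\kappa$. Hence $Q$ contains $y-a+\kappa(a\cos\theta+b\sin\theta)$ for every $\theta$. Averaging this ellipse with the point $y+(1-\kappa)a$ shows that $\kappa b/2\in\beta_y$. So $\beta_y'\subseteq3\beta_y$.

Now let $b\in\beta_y$ with witness $a$, and let $\theta=\arcsin\frac1{4d}$. Then $1-\cos\theta\le1/(16d^2)$. Averaging the points of the ellipse at $\pm\theta$ with $y+(1-\cos\theta)a$ gives $y\pm b/(8d)\in Q$, by (11). So $b\in8d\mathcal M(y)\subseteq32dM_y$, and (10) is proved.

Define $6dZ_y$ to be a model of $\beta_y'$. By (10),

$$\frac{M_y}{6d}\subseteq\frac{\beta_y}{12d}\subseteq Z_y\subseteq\frac{\beta_y}{2d}\subseteq16M_y.$$

Let $w\in y+M_y$. Both $2w-y$ and $2y-w$ lie in $Q$. Averaging ellipses with these points gives

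$$\beta_Q(w)\supseteq\beta_y/2,\qquad\beta_y\supseteq\beta_Q(w)/2.$$

The first inclusion gives $dZ_y\subseteq\beta_Q(w)$, so Lemma 7(c) yields the derivative bounds in (A2). The second gives $Z_y\supseteq\beta_Q(w)/(24d)$. With (3) we obtain

$$N(M_y,Z_y)\le18^k\frac{\operatorname{vol}M_y}{\operatorname{vol}Z_y}\le(18\cdot20\cdot24\,d)^k\int_{y+M_y/20}\frac{dw}{\operatorname{vol}\beta_Q(w)}.$$

The domains of integration are disjoint by Lemma 8. Summing over $y$ and using (4) completes the proof of (A2).

For the running time, note that $A_y$ contains $(M_y/2)\times M_y$ and is contained in $32d^2M_y\times96dM_y$. Membership in $A_y$ amounts to $10d$ membership tests in $Q$, which is the convex hull of $2^{O(k)}d^{k-1}$ known points. This takes expected time $2^{O(k)}d^k$. By the ellipsoid method [10, Chapter 4], membership in $A_y$ gives weak optimization over $A_y$, hence over $\beta_y'$, and hence weak membership in $\beta_y'$, with polynomial overhead. So each model costs $2^{O(k)}d^k\log^{O(1)}d$, and there are $|Y|$ of them. $\square$

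## 4 A Matching Lower Bound

For the lower bound we allow much stronger subproblems. The algorithm knows $K$ and $p$ and has unlimited computing power. It learns about $f$ by choosing any convex function $h:\mathbb R^{n+1}\to\mathbb R\cup\{+\infty\}$. An oracle then returns an optimal solution of

$$\min h(x,t)\quad\text{subject to }x\in K,\ f(x)\le t,\tag{12}$$

or reports that there is none of finite value. The algorithm must work however the oracle breaks ties. Every subproblem of Section 3 has the form (12) once its auxiliary variables are minimized out.

The proof hides a small dent in one of many places, a standard device [16]. The places lie in a shell of width about $1/d^2$ on which a Chebyshev polynomial is bounded and has large curvature.

**Theorem 10.** *Let $k,d\ge2$ and $0<\epsilon\le1/1000$. There are a ball $K\subseteq\mathbb R^k$ and a polynomial $p$ of degree at most $d$ with the following property. If an algorithm makes at most $q$ queries (12) and achieves (1) with probability at least $2/3$ for every convex $f$, then*

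$$q\ge\frac13\,\frac{d^{k-1}}{(640\epsilon)^{k/2}}.$$

*Proof.* Let $m$ be the largest even integer not exceeding $d$. Put

$$K=(1+m^{-2})B_k,\qquad p(x)=-\tau_m(\|x\|),\qquad f_0(x)=\tau_m(\max\{1,\|x\|\}).$$

Since $m$ is even, $p$ is a polynomial of degree $m$. Its range on $K$ is at most $1+\cosh\sqrt2<4$. On $[1,\infty)$ we have $\tau_m'\ge m^2$ and $\tau_m''\ge m^2(m^2-1)/3\ge m^4/4$. So $f_0$ is convex. Also $f_0+p\ge0$, with equality when $\|x\|\ge1$.

Let $\sigma=\sqrt{160\epsilon}\le1$. Choose at least $1/(2\sigma)$ radii in $[1+\frac12m^{-2},1+m^{-2}]$, spaced $\sigma/m^2$ apart. Choose a maximal set of unit vectors with pairwise distances at least $\sigma/m$. The balls of radius $\sigma/m$ around these vectors cover the sphere. Their projections cover $B_{k-1}$, so there are at least $(m/\sigma)^{k-1}$ vectors. Let $x_1,\dots,x_N$ be all products of a chosen radius and a chosen vector. As $m\ge d/2$,

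$$N\ge\frac{d^{k-1}}{(2\sigma)^k}=\frac{d^{k-1}}{(640\epsilon)^{k/2}}\ge3.$$

For $i\ne j$ we claim that

$$\frac{f_0(x_i)+f_0(x_j)}2-f_0\left(\frac{x_i+x_j}2\right)\ge\frac{\sigma^2}{32}=5\epsilon.\tag{13}$$

If the two points have different radii $r,r'$, their midpoint has norm at most $(r+r')/2$. The left side is then at least $\frac{m^4}4\cdot\frac{(r-r')^2}8\ge\sigma^2/32$. If they have the same radius $r$, their midpoint has norm at most $r-\sigma^2/(8m^2)$, and this number is at least $1$. The left side is then at least $\sigma^2/8$.

Let $F_0$ be the epigraph of $f_0$, and let $a_i=(x_i,f_0(x_i)-5\epsilon)$. The closed convex hull $F_i$ of $F_0\cup\{a_i\}$ is the epigraph of a finite convex function $f_i\le f_0$. These sets have the following property:

$$\text{for distinct }i,j\ge1,\text{ every segment from }F_i\text{ to }F_j\text{ meets }F_0.\tag{14}$$

Indeed, let $w=\lambda a_i+(1-\lambda)e$ and $w'=\mu a_j+(1-\mu)e'$, with $e,e'\in F_0$ and $\lambda,\mu\in[0,1]$. If $\lambda\mu=0$, an endpoint lies in $F_0$. Otherwise $(\mu w+\lambda w')/(\lambda+\mu)$ is a convex combination of $e$, $e'$ and $(a_i+a_j)/2$, and the last point lies in $F_0$ by (13). Since $F_0$ is closed, (14) follows by taking limits.

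Write $F_i^K=F_i\cap(K\times\mathbb R)$. Say that a query $h$ *exposes* $i$ if some point of $F_i^K$ has a strictly smaller value of $h$ than every point of $F_0^K$. By (14) and convexity of $h$, a query exposes at most one index. If $h$ does not expose $i$, then any correct answer for $f_0$ is also correct for $f_i$. Fix an oracle for $f_0$, and let the oracle for $f_i$ give the same answer on every query that does not expose $i$.

Fix the random choices of the algorithm and run it on $f_0$, with output $x$. At most $q$ indices are exposed. For every other $i$, the run on $f_i$ is identical and also outputs $x$. Now $\min_K(f_i+p)\le-5\epsilon$. So if $x$ satisfies (1) for $f_i$, then

$$f_i(x)+p(x)\le-\epsilon<f_0(x)+p(x).$$

By (14), applied to a vertical segment, $f_i(x)<f_0(x)$ holds for at most one $i$. Hence the algorithm succeeds for at most $q+1$ indices. Averaging over its random choices gives $q+1\ge2N/3$, and so $q\ge N/3$. $\square$

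## 5 Discussion

For fixed $k\ge2$ and $\epsilon\le1/1000$, Theorems 5 and 10 show that the worst-case number of convex programs is $\Theta(d^{k-1}\epsilon^{-k/2})$. For fixed $\epsilon$ and large $d$, this is fewer than the number of coefficients of $p$. The exponent $k-1$ comes from a thin boundary layer in both proofs.

The atlas also improves the method of [11] when each program just minimizes $f$ plus an affine function over the part of $K$ above a polytope. Compute an atlas of $L$, which does not involve $f$. Intersect each $y+M_y$ with translates of $\sqrt{\epsilon/8}\,Z_y$ that cover it. By (A2), this gives $(O(d/\sqrt\epsilon))^k$ cells, on each of which $p$ is within $\epsilon R/2$ of an affine function. One program per cell then achieves (1). The further saving of a factor $d$ in Theorem 5 comes from approximating the convex part instead.

When $k=1$, the body $D$ is an interval found by two subproblems, and Theorem 1 is replaced by a dyadic covering with $O(\log d)$ intervals. The same proof then uses $O(\epsilon^{-1/2}\log d)$ subproblems. We do not claim that this is optimal.

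Our lower bound counts convex programs and says nothing about the other two terms of (2). It would be interesting to reduce those terms, and to work out the bit complexity when subproblems are solved only approximately.
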